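# SUBDIFFERENTIALS OF MINIMAL TIME FUNCTIONS ALONG OPTIMAL SEGMENTS FOR FINITE-DIMENSIONAL CONVEX DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Qin proved that, for a one-point dynamics, the Fréchet subdifferential of the minimal time function does not change along an optimal segment before the target is reached. We extend this invariance, up to a null set, to every finite-dimensional dynamics $F$ for which $[0,1]F$ is compact and convex, and to every closed target. Suppose that the normed space has a separable dual. On each translate of $\operatorname{span}F$, at almost every point of positive finite time, the subdifferential is the intersection, over all optimal segments, of the subdifferentials at arbitrary intermediate points. In finite-dimensional spaces, one suitable segment suffices at Lebesgue almost every such point. The exceptional set may have full Hausdorff dimension in a translate, and the end point in the target cannot be included. Among separable Banach spaces, the intersection formula characterizes those with separable dual.

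**Keywords.** Minimal time function; Distance function; Fréchet subdifferentials; Minimal time projection; Separable dual.

## 1. INTRODUCTION

Given a closed nonempty *target* $\Omega$ and a nonempty *dynamics* $F$ in a real normed space $X$, consider the *minimal time function*
$$T(x)=T^F_\Omega(x):=\inf\{t\ge0:(x+tF)\cap\Omega\ne\emptyset\},\qquad x\in X. \tag{1.1}$$
The closed unit ball as dynamics gives the distance function $d(\cdot;\Omega)$. Distances to moving sets are covered as well. For $G:Z\rightrightarrows\mathbb R^k$, the function
$$\rho(z,x):=d(x;G(z)),\qquad (z,x)\in Z\times\mathbb R^k, \tag{1.2}$$
studied in [8], has the form (1.1) with target $\operatorname{gph}G$ and dynamics $\{0\}\times\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^k$; see [13, Proposition 3.1].

Let $0<r:=T(x)<\infty$, let $\Pi(x)$ be the set of points of $\Omega$ reached from $x$ in time $r$, and put
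$$x^\omega_\alpha:=\alpha x+(1-\alpha)\omega,\qquad \omega\in\Pi(x),\ \alpha\in[0,1].$$
For closed bounded convex dynamics, the Fréchet subdifferential $\widehat\partial T(x)$ is determined by the normals at $x$ to the enlargement $\Omega_r:=\{T\le r\}$; see [5, 7, 11, 16]. It is also known that subgradients propagate toward the target, that is, $\widehat\partial T(x)\subset\widehat\partial T(x^\omega_\alpha)$. We refer to [10, Theorem 4.6] and [13, Proposition 3.7], and to [2] for the same phenomenon in optimal control.

The passage in the opposite direction is more delicate. It is available for convex targets [9, Theorem 7.3]. For an arbitrary closed target and $F=\{v\}$, Nam and Zălinescu [12] obtained it under a lower calmness assumption. Nguyen and Qin [13, Theorem 3.6] removed that assumption and proved that, for $F=\{v\}\neq\{0\}$,
$$\widehat\partial T(x)=\widehat\partial T(x^\omega_\alpha)=\{x^*:\sigma_F(-x^*)=1\}\cap\widehat N(x^\omega_\alpha;\Omega_{\alpha r}),\qquad 0<\alpha\le1. \tag{1.3}$$
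They also showed that the first and the last sets agree for $\alpha=0$.

In this paper, the single vector $v$ is replaced by any set $F$ such that $[0,1]F$ is compact, convex and finite-dimensional. The target is only closed, so $T$ may be discontinuous. When $X^*$ is separable, our main result (Theorem 3.2) gives
$$\widehat\partial T(x)=\bigcap_{\omega\in\Pi(x)}\widehat\partial T(x^\omega_\alpha)=\{x^*:\sigma_F(-x^*)=1\}\cap\bigcap_{\omega\in\Pi(x)}\widehat N(x^\omega_\alpha;\Omega_{\alpha r}),\qquad 0<\alpha\le1, \tag{1.4}$$
at almost every point with $0<T(x)<\infty$ of *each* translate of $\operatorname{span}F$. Corresponding equalities hold for $\varepsilon$-subgradients and $\varepsilon$-normals, with no loss in $\varepsilon$. The theorem is stated in a form valid in every normed space, and this form contains (1.3). When $X$ is finite-dimensional, we show that (1.3) itself holds for almost every such $x$ and some $\omega\in\Pi(x)$ (Theorem 3.3).

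We also prove that the null set, the intersection over $\Pi(x)$ and the restriction $\alpha>0$ cannot be removed, already for two-dimensional dynamics. For separable Banach spaces, the separability of $X^*$ is necessary (Theorem 3.4).

Our proof borrows a device from optimal transport: one approximates by finitely many cones and estimates volumes under homotheties. See Bianchini and Gloyer [1], Caravenna [3] and Santambrogio [14]. Such estimates show that suitable segments avoid a prescribed null set, for instance the set where a Lipschitz function is not differentiable. This is not enough for (1.4), since $T$ may be nondifferentiable at every point of a translate of $\operatorname{span}F$. We therefore build the cones from the perturbations that witness the *failure* of a subgradient inequality, and show that this failure persists along the limiting segments.

## 2. NOTATIONS AND DEFINITIONS

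Let $X^*$ be the dual of $X$. We write $\|F\|:=\sup_{f\in F}\|f\|$ and $\sigma_F(x^*):=\sup_{f\in F}\langle x^*,f\rangle$. For $\varepsilon\ge0$, the set of $\varepsilon$-normals to $C\subset X$ at $x\in C$ is
$$\widehat N_\varepsilon(x;C):=\Big\{x^*\in X^*:\limsup_{h\to0,\ x+h\in C}\frac{\langle x^*,h\rangle}{\|h\|}\le\varepsilon\Big\}.$$
If $f:X\to(-\infty,\infty]$ is finite at $x$, its $\varepsilon$-Fréchet subdifferential there is
$$\widehat\partial_\varepsilon f(x):=\Big\{x^*\in X^*:\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$
The index is omitted when $\varepsilon=0$. The singular subdifferential $\widehat\partial^\infty f(x)$ consists of all $x^*$ with $(x^*,0)\in\widehat N((x,f(x));\operatorname{epi}f)$. We call $f$ *lower calm* at $x$ if $f(x+h)\ge f(x)-\ell\|h\|$ for some $\ell\ge0$ and all small $h$.

The following assumption is in force from now on.

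**(H)** *The set $\Omega$ is nonempty and closed, $K:=[0,1]F$ is compact and convex, and $Y:=\operatorname{span}F$ has finite dimension $k\ge1$.*

The set $K$ is denoted by $\widehat F$ in [13]. It has nonempty interior in $Y$. Its gauge $\gamma(y):=\inf\{t\ge0:y\in tK\}$ is sublinear, lower semicontinuous and infinite outside $Y$. Moreover, $\{\gamma\le t\}=tK$ for $t\ge0$, and $\|y\|\le\|F\|\gamma(y)$.

Replacing $F$ by $K$ does not change $T$ [13, Proposition 3.2]. Since $K$ is compact,
$$T(x)=\min_{\omega\in\Omega}\gamma(\omega-x),\qquad \Omega_t:=\{T\le t\}=\Omega-tK\quad(t\ge0).$$
Thus $T$ is lower semicontinuous, vanishes exactly on $\Omega$, and satisfies
$$T(x)\le T(y)+\gamma(y-x),\qquad x,y\in X. \tag{2.1}$$

Put
$$D:=\{x\in X:0<T(x)<\infty\},\qquad \Sigma:=\{x^*\in X^*:\sigma_F(-x^*)=1\}.$$
For $x\in D$ and $r=T(x)$, the set of *projections*
$$\Pi(x):=(x+rF)\cap\Omega=\{\omega\in\Omega:\gamma(\omega-x)=r\}$$
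is nonempty. If $\omega\in\Pi(x)$, then (2.1) gives $T(x^\omega_\alpha)=\alpha r$ and
$$T(x^\omega_\alpha+h)-T(x^\omega_\alpha)\le T(x^\omega_\beta+h)-T(x^\omega_\beta),\qquad h\in X,\ 0\le\beta\le\alpha\le1. \tag{2.2}$$
Consequently, for such $\alpha,\beta$ and all $\varepsilon\ge0$,
$$\widehat\partial_\varepsilon T(x^\omega_\alpha)\subset\widehat\partial_\varepsilon T(x^\omega_\beta),\qquad \widehat N_\varepsilon(x^\omega_\alpha;\Omega_{\alpha r})\subset\widehat N_\varepsilon(x^\omega_\beta;\Omega_{\beta r}). \tag{2.3}$$

A *leaf* is a translate $L$ of $Y$. It contains the projections of each point of $L\cap D$. On a leaf, the symbol $|\cdot|$ and the words "null" and "almost every" refer to $k$-dimensional Lebesgue measure.

We call $F$ *rotund* if $\{\gamma=1\}$ contains no nondegenerate segment. Nonzero singletons and unit balls of strictly convex norms on $Y$ are rotund.

## 3. MAIN RESULTS

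We begin by recalling known formulas. They are quoted for the dynamics $K$, whose support function is $\max\{\sigma_F,0\}$.

**Theorem 3.1.** ([7, 16]; [11, Theorem 4.3 and Corollary 5.3]) *If $x\in D$ and $r=T(x)$, then*
$$\widehat\partial T(x)=\Sigma\cap\widehat N(x;\Omega_r),\qquad \widehat\partial^\infty T(x)=\{x^*:\sigma_F(-x^*)\le0\}\cap\widehat N(x;\Omega_r).$$

Our aim is to reverse the inclusions (2.3). To treat subgradients, normals and calmness together, we associate with an open set $W\subset X\times\mathbb R$ the set
$$U(W):=\{x\in X: T(x+h)<T(x)+\tau\ \text{ for some }(h,\tau)\in W\}.$$
A *$W$-cone* on a leaf $L$ is a function
$$\varphi(x)=\gamma(z-x)-\tau,\qquad x\in L,$$
where $z\in L$ and $(\omega-z,\tau)\in W$ for some $\omega\in\Omega$. The point $\omega$ need not belong to $L$. In this way, perturbations that leave the leaf are recorded by functions on the leaf.

**Lemma 3.1.** *Let $W\subset X\times\mathbb R$ be open and let $L$ be a leaf.*

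(i) *If $x\in L$ and $\varphi(x)<T(x)$ for a $W$-cone $\varphi$, then $x\in U(W)$.*

(ii) *If $x\in L\cap U(W)$, then some $W$-cone $\varphi$ satisfies $\varphi<T$ on a neighborhood of $x$ in $L$.*

*In particular, $L\cap U(W)$ is open in $L$.*

*Proof.* (i) Let $z,\tau,\omega$ be as in the definition of $\varphi$, and put $h:=\omega-z$. Then $(h,\tau)\in W$ and $T(x+h)\le\gamma(z-x)<T(x)+\tau$.

(ii) Choose $(h,\tau)\in W$ with $t:=T(x+h)<T(x)+\tau$, and choose $\omega\in\Omega$ with $\gamma(\omega-h-x)=t$. As $t$ is finite, $\omega-h\in L$. Fix a point $e$ in the interior of $K$ relative to $Y$. Take $s>0$ so small that
$$(h-se,\tau)\in W\quad\text{and}\quad t+s-\tau<T(x).$$
With $z:=\omega-h+se$, the function $\varphi:=\gamma(z-\cdot)-\tau$ is a $W$-cone. For $x'\in L$ close to $x$, we have $se+x-x'\in sK$. Hence
$$\varphi(x')\le\gamma(\omega-h-x)+\gamma(se+x-x')-\tau\le t+s-\tau<T(x'),$$
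where the last inequality holds near $x$ by lower semicontinuity. □

The next lemma adapts the homothety argument of [1, 3, 14]. Ties are broken by the least index, as is customary for Voronoi diagrams, so no strict convexity is needed.

**Lemma 3.2.** *Let $\varphi_j=\gamma(z_j-\cdot)-\tau_j$, $j=1,\dots,n$, be $W$-cones on $L$, and let*
$$V:=\{x\in L:\min_j\varphi_j(x)<T(x)\}.$$
*For $x\in V$, let $j(x)$ be the least index attaining the minimum, and put $z(x):=z_{j(x)}$. Then, for every Borel set $B\subset L$ and every $\alpha\in(0,1]$,*
$$\big|\{x\in V:\alpha x+(1-\alpha)z(x)\in B\}\big|\le\alpha^{-k}|B\cap U(W)|.$$

*Proof.* The Borel sets $V_j:=\{x\in V:j(x)=j\}$ are disjoint. They lie in $U(W)$ by Lemma 3.1(i).

Let $x\in V_j$ and $y:=\alpha x+(1-\alpha)z_j$. The number $c:=\gamma(y-x)=(1-\alpha)\gamma(z_j-x)$ is finite. Sublinearity of $\gamma$ and (2.1) give
$$\varphi_j(y)=\varphi_j(x)-c,\qquad \varphi_i(y)\ge\varphi_i(x)-c\ \text{ for all } i,\qquad T(y)\ge T(x)-c.$$
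Thus all the strict and nonstrict inequalities that define $V_j$ pass from $x$ to $y$, and $y\in V_j$.

The homothety with center $z_j$ and ratio $\alpha$ therefore maps $V_j$ into itself. It follows that
$$\alpha^k\big|\{x\in V_j:\alpha x+(1-\alpha)z_j\in B\}\big|\le|B\cap V_j|.$$
Summing over $j$ gives the estimate. □

Put $O_m:=\{(h,\tau)\in X\times\mathbb R:\|h\|+|\tau|<1/m\}$. A *test sequence* is a decreasing sequence of open sets $W_m\subset O_m$, $m\ge1$. Its *limit set* is
$$U:=\bigcap_{m\ge1}U(W_m).$$
By Lemma 3.1, $U$ meets each leaf in a Borel set. For $W_m=O_m$ we have $D\subset U$, as one sees by taking $h=0$ and $\tau>0$.

**Proposition 3.1.** *Let $U$ be the limit set of a test sequence and let $L$ be a leaf. Let $A\subset L\cap D\cap U$ be a nonempty compact set such that $T|_A$ is continuous. Then*
$$\Gamma_A:=\{(x,\omega):x\in A,\ \omega\in\Pi(x)\}$$
*is compact. It carries a finite Borel measure $\pi$, whose first marginal is Lebesgue measure on $A$, such that*
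$$\pi\{(x,\omega):x^\omega_\alpha\in B\}\le\alpha^{-k}|B\cap U| \tag{3.1}$$
*for all Borel sets $B\subset L$ and all $\alpha\in(0,1]$.*

*Proof.* Consider the sets
$$\Gamma^m:=\{(x,z)\in A\times L:\ \gamma(z-x)\le T(x)+1/m,\ \ d(z;\Omega)\le1/m\}.$$
They are bounded. They are closed because $\gamma$ is lower semicontinuous and $T|_A$ is continuous. Hence they are compact, and they decrease to $\Gamma_A$.

Fix $m$. By Lemma 3.1(ii) and compactness, there are finitely many $W_m$-cones whose minimum is smaller than $T$ on $A$. Let $z^m:A\to L$ be the map given by Lemma 3.2, and let $\pi_m$ be the image of Lebesgue measure on $A$ under $x\mapsto(x,z^m(x))$. Since $W_m\subset O_m$, the measure $\pi_m$ is concentrated on $\Gamma^m$.

A subsequence of $(\pi_m)$, not relabeled, converges weakly on the compact set $\Gamma^1$ to a measure $\pi$ with the same first marginal. This limit is concentrated on each closed set $\Gamma^m$, and so on $\Gamma_A$.

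Fix $\alpha\in(0,1]$, and let $\nu_m$ and $\nu$ be the images of $\pi_m$ and $\pi$ under $(x,z)\mapsto\alpha x+(1-\alpha)z$. Fix also $l\ge1$. Since $U(W_m)\subset U(W_l)$ for $m\ge l$, weak convergence and Lemma 3.2 give
$$\nu(B)\le\liminf_{m\to\infty}\nu_m(B)\le\alpha^{-k}|B\cap U(W_l)|$$
for every open $B\subset L$. By outer regularity of Lebesgue measure, the inequality between the first and the last terms holds for every Borel set $B\subset L$.

Taking $B=L\setminus U(W_l)$ for each $l$, we see that $\nu$ is concentrated on $U$. Therefore $\nu(B)=\nu(B\cap U)\le\alpha^{-k}|B\cap U|$. □

**Proposition 3.2.** *Let $U$ be the limit set of a test sequence, let $L$ be a leaf, and let $N\subset L$ be null. Then almost every $x\in L\cap D\cap U$ has a projection $\omega$ such that*
$$x^\omega_\alpha\in U\ \text{ for all }\alpha\in(0,1],\qquad x^\omega_{1/i}\notin N\ \text{ for all integers } i\ge1.$$

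*Proof.* We may assume that $N$ is Borel. By Lusin's theorem, $L\cap D\cap U$ is, up to a null set, a countable union of compact sets $A$ with $T|_A$ continuous. Fix one of them and let $\pi$ be given by Proposition 3.1.

Apply (3.1) with $B=(L\setminus U)\cup N$. It shows that $\pi$-almost every $(x,\omega)$ satisfies $x^\omega_{1/i}\in U\setminus N$ for all $i$. The Borel set of such pairs contains a $\sigma$-compact set of full $\pi$-measure. The projection of the latter onto the first factor is $\sigma$-compact and has full measure in $A$.

Finally, (2.2) shows that $x^\omega_{1/i}\in U$ implies $x^\omega_\alpha\in U$ for all $\alpha\in[1/i,1]$. □

The same estimate yields uniqueness of the projection for rotund dynamics, a fact that is classical for distance functions.

**Proposition 3.3.** *If $F$ is rotund and $L$ is a leaf, then $\Pi(x)$ is a singleton for almost every $x\in L\cap D$.*

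*Proof.* We use Proposition 3.1 with $W_m=O_m$. If $A\subset L\cap D$ is compact and $T|_A$ is continuous, then the sets $\{x\in A:\operatorname{diam}\Pi(x)\ge1/i\}$ are compact, because $\Gamma_A$ is. By Lusin's theorem, it thus suffices to prove that $|A|=0$ when, in addition, every point of $A$ has at least two projections.

Let $(x,\omega)\in\Gamma_A$, $r=T(x)$, $0<\alpha<1$ and $\omega'\in\Pi(x^\omega_\alpha)$. Put
$$u:=\frac{\omega-x}{r},\qquad u':=\frac{\omega'-x^\omega_\alpha}{\alpha r}.$$
Then
$$\gamma(u)=\gamma(u')=1,\qquad \gamma((1-\alpha)u+\alpha u')=\gamma(\omega'-x)/r\ge1.$$
By convexity, $\gamma=1$ on $[u,u']$. Rotundity gives $u=u'$, that is, $\omega'=\omega$. Hence $x^\omega_\alpha$ has only one projection and lies outside $A$. It therefore belongs to
$$B_\alpha:=\{y\in L:0<d(y;A)\le(1-\alpha)\|F\|\max_AT\}.$$
By (3.1), $|A|=\pi(\Gamma_A)\le\alpha^{-k}|B_\alpha|$. The bounded sets $B_\alpha$ decrease to the empty set as $\alpha\uparrow1$, so $|A|=0$. □

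We can now prove the main theorem.

**Theorem 3.2.** *Let $X$ be a normed space and assume* (H). *Let $L$ be a leaf and let $S$ be a norm-separable subset of $X^*$. There is a null set $E\subset L$ such that the following statements hold for every $x\in(L\cap D)\setminus E$, with $r=T(x)$, and for every choice of numbers $\alpha=\alpha(\omega)\in(0,1]$, $\omega\in\Pi(x)$.*

(i) *For all $\varepsilon\ge0$,*
$$S\cap\widehat\partial_\varepsilon T(x)=S\cap\bigcap_{\omega\in\Pi(x)}\widehat\partial_\varepsilon T(x^\omega_\alpha), \tag{3.2}$$
$$S\cap\widehat N_\varepsilon(x;\Omega_r)=S\cap\bigcap_{\omega\in\Pi(x)}\widehat N_\varepsilon(x^\omega_\alpha;\Omega_{\alpha r}). \tag{3.3}$$

(ii) *If $X^*$ is separable and $S=X^*$, then*
$$\widehat\partial T(x)=\bigcap_{\omega\in\Pi(x)}\widehat\partial T(x^\omega_\alpha)=\Sigma\cap\bigcap_{\omega\in\Pi(x)}\widehat N(x^\omega_\alpha;\Omega_{\alpha r}) \tag{3.4}$$
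*and $\widehat\partial^\infty T(x)=\bigcap_{\omega\in\Pi(x)}\widehat\partial^\infty T(x^\omega_\alpha)$.*

(iii) *If $F$ is rotund, then $\Pi(x)$ is a singleton, so each intersection over $\Pi(x)$ has only one term.*

*Proof.* For $y\in D$ and $q\in X^*$, define
$$\mu_1(y,q):=\limsup_{h\to0}\frac{\langle q,h\rangle-T(y+h)+T(y)}{\|h\|},\qquad \mu_2(y,q):=\limsup_{\substack{h\to0\\ T(y+h)\le T(y)}}\frac{\langle q,h\rangle}{\|h\|}.$$
Then $\widehat\partial_\varepsilon T(y)=\{\mu_1(y,\cdot)\le\varepsilon\}$ and $\widehat N_\varepsilon(y;\Omega_{T(y)})=\{\mu_2(y,\cdot)\le\varepsilon\}$. Moreover,
$$\mu_i(y,q)\le\mu_i(y,q')+\|q-q'\|,\qquad q,q'\in X^*,\ i=1,2. \tag{3.5}$$

*Step 1: the test sequences.* For $q\in X^*$ and $\eta>0$, put
$$W^1_m:=\{(h,\tau)\in O_m:\tau<\langle q,h\rangle-\eta\|h\|\},$$
$$W^2_m:=\{(h,\tau)\in O_m:\tau<0,\ \langle q,h\rangle>\eta\|h\|\}.$$
Let $U_1(q,\eta)$ and $U_2(q,\eta)$ be the limit sets of these test sequences. We claim that, for $y\in D$ and $i=1,2$,
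$$\mu_i(y,q)>\eta\ \Longrightarrow\ y\in U_i(q,\eta)\ \Longrightarrow\ \mu_i(y,q)\ge\eta. \tag{3.6}$$

If $(h,\tau)\in W^i_m$ and $T(y+h)<T(y)+\tau$, then $0<\|h\|<1/m$, the vector $h$ is admissible in the definition of $\mu_i$, and the corresponding quotient exceeds $\eta$. This gives the second implication.

Suppose that $\mu_1(y,q)>\eta'>\eta$. There are arbitrarily small $h\ne0$ with
$$T(y+h)-T(y)<\tau:=\langle q,h\rangle-\eta'\|h\|.$$
For a given $m$, the pair $(h,\tau)$ lies in $W^1_m$ once $h$ is small enough. So $y\in U_1(q,\eta)$.

Suppose that $\mu_2(y,q)>\eta$ and fix $m$. There is $h$ such that
$$\|h\|<1/m,\qquad \langle q,h\rangle>\eta\|h\|,\qquad T(y+h)\le T(y).$$
If $T(y+h)=T(y)$, then $y+h\in D$. Moving $y+h$ slightly toward one of its projections lowers $T$ strictly and preserves the first two inequalities. We may thus assume that $T(y+h)<T(y)$. For $\tau<0$ close to $0$, we then have $(h,\tau)\in W^2_m$ and $T(y+h)<T(y)+\tau$. This proves (3.6).

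*Step 2: the exceptional set.* Let $Q$ be a countable dense subset of $S$. Apply Proposition 3.2, with $N=\emptyset$, to each set $U_i(q,\eta)$ with $i\in\{1,2\}$, $q\in Q$ and rational $\eta>0$. Let $E$ be the union of the resulting countably many null sets. If $F$ is rotund, add to $E$ the null set of Proposition 3.3. This gives (iii).

*Step 3: the equalities.* The inclusions "$\subset$" in (3.2) and (3.3) follow from (2.3). For the reverse inclusions, let $x\in(L\cap D)\setminus E$, $\varepsilon\ge0$ and $x^*\in S$, and suppose that $\mu_i(x,x^*)>\varepsilon$. Choose $\delta>0$, $q\in Q$ and a rational $\eta$ such that
$$\mu_i(x,x^*)>\varepsilon+3\delta,\qquad\|q-x^*\|<\delta,\qquad\varepsilon+\delta<\eta<\varepsilon+2\delta.$$
By (3.5), $\mu_i(x,q)>\eta$, so $x\in U_i(q,\eta)$ by (3.6). Since $x\notin E$, there is $\omega\in\Pi(x)$ with $x^\omega_\alpha\in U_i(q,\eta)$ for all $\alpha\in(0,1]$. Using (3.6) and (3.5) again, we obtain
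$$\mu_i(x^\omega_\alpha,x^*)\ge\eta-\delta>\varepsilon\qquad\text{for all }\alpha\in(0,1].$$
Thus $x^*$ lies outside the right-hand side of (3.2) if $i=1$, and of (3.3) if $i=2$. This proves (i).

Assertion (ii) follows from (i) with $\varepsilon=0$ and from Theorem 3.1, applied at $x$ and at the points $x^\omega_\alpha\in D$. □

**Remark 3.1.** Theorem 3.2 contains (1.3), at every point of $D$ and in every normed space. Indeed, let $F=\{v\}$, $x\in D$, $\Pi(x)=\{\omega\}$ and $x^*\in X^*$. Since $\Omega$ is closed, the points $x'=x-sv$ with small $s>0$ belong to $D$ and have the same projection $\omega$. One of them lies outside the null set associated with $L=x+\mathbb Rv$ and $S=\{x^*\}$. By (3.2), the validity of $x^*\in\widehat\partial T(y)$ does not depend on $y\in(\omega,x']$. As $x^*$ is arbitrary, the first equality in (1.3) follows, and Theorem 3.1 gives the second.

Because Theorem 3.2 holds on each leaf, it applies to (1.2) at each value of the parameter.

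**Corollary 3.1.** *Let $Z$ be a normed space with separable dual, let $\mathbb R^k$ carry a strictly convex norm, and let $G:Z\rightrightarrows\mathbb R^k$ have closed graph. For every $z$ with $G(z)\ne\emptyset$, almost every $x\in\mathbb R^k\setminus G(z)$ has a unique nearest point $\omega\in G(z)$, and*
$$\widehat\partial\rho(z,x)=\widehat\partial\rho(z,\alpha x+(1-\alpha)\omega)\qquad\text{for all }\alpha\in(0,1].$$
*Here the subdifferentials are taken with respect to both variables.*

*Proof.* Apply Theorem 3.2 with $X=Z\times\mathbb R^k$, $\Omega=\operatorname{gph}G$, the rotund dynamics $\{0\}\times\mathbb B$ and the leaf $\{z\}\times\mathbb R^k$. □

If null sets are measured in the whole of a finite-dimensional space, one projection suffices even without rotundity.

**Theorem 3.3.** *Let $X$ be finite-dimensional and assume* (H). *For Lebesgue almost every $x\in D$, there is $\omega\in\Pi(x)$ such that, with $r=T(x)$,*
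$$\widehat\partial T(x)=\widehat\partial T(x^\omega_\alpha)=\Sigma\cap\widehat N(x^\omega_\alpha;\Omega_{\alpha r})\qquad\text{for all }\alpha\in(0,1].$$

*Proof.* We start with the classical argument behind Stepanov's theorem. Let $C$ be the set of points at which $T$ is finite and lower calm. Outside $C$, the subdifferential is empty. The functions
$$T_j(x):=\inf_{y\in X}\{T(y)+j\|y-x\|\},\qquad j\ge1,$$
are finite Lipschitz minorants of $T$. The sets $C_j:=\{T=T_j\}$ are closed, and $C=\bigcup_jC_j$ because $T\ge0$.

Let $x\in C_j$ be a density point of $C_j$ at which $T_j$ is differentiable. Since $T\ge T_j$ with equality at $x$, we have $\nabla T_j(x)\in\widehat\partial T(x)$. For every $u\in X$, density provides $t_n\downarrow0$ and $u_n\to u$ with $x+t_nu_n\in C_j$. Hence each $x^*\in\widehat\partial T(x)$ satisfies $\langle x^*,u\rangle\le\langle\nabla T_j(x),u\rangle$ for all $u$, and so $x^*=\nabla T_j(x)$. By the theorems of Rademacher and Lebesgue, there is a Borel null set $N\subset X$ such that $\widehat\partial T$ is a singleton at each point of $C\setminus N$.

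Let $M$ be the set of those $x\in D$ that have a projection $\omega$ with one of the following properties:

(a) $x^\omega_{1/i}\notin C$ for all $i\ge1$;

(b) $x\in C$ and $x^\omega_{1/i}\notin N$ for all $i\ge1$.

The set $M$ is the projection of a Borel subset of $X\times X$. It is therefore analytic, and hence Lebesgue measurable.

Let $L$ be a leaf in which $N\cap L$ is null. Proposition 3.2 with $W_m=O_m$ gives (b) for almost every $x\in L\cap D\cap C$. Next, take
$$W_m:=\{(h,\tau)\in O_m:\tau<-m\|h\|\}.$$
Its limit set $U$ satisfies $D\cap U=D\setminus C$. Indeed, $T$ cannot be lower calm at a point of $D\cap U$. Conversely, if $x\in D\setminus C$, then for each $m$ there are arbitrarily small $h\neq0$ with $T(x+h)-T(x)<\tau:=-(m+1)\|h\|$. Proposition 3.2 thus gives (a) for almost every $x\in(L\cap D)\setminus C$. By Fubini's theorem, $D\setminus M$ is null in $X$.

Let $x\in M$, let $\omega$ be as above, and let $0<1/i\le\alpha\le1$. By (2.3),
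$$\widehat\partial T(x)\subset\widehat\partial T(x^\omega_\alpha)\subset\widehat\partial T(x^\omega_{1/i}).$$
In case (a), the last set is empty. In case (b), the first set is nonempty and the last has at most one element. In both cases the three sets coincide. Theorem 3.1 gives the remaining equality. □

We now turn to the sharpness of these results. The first example shows that $\omega$ cannot be chosen arbitrarily in Theorem 3.3, and that the intersection in (3.4) cannot be replaced by an arbitrary one of its terms.

**Example 3.1.** In $\mathbb R^3$, take $F=[-1,1]\times\{-1\}\times\{0\}$ and the closed set
$$\Omega=(\mathbb R\times\{0\}\times\mathbb R)\cup\{(0,1/j,i/j^2):i,j\in\mathbb Z,\ j\ge1\}.$$
Let $x=(s,t,w)$ with $|s|<t$ and $w$ irrational. Then $T(x)=t$ and $\Pi(x)=[s-t,s+t]\times\{0\}\times\{w\}$. For large $j$, choose $i$ with $|w-i/j^2|\le j^{-2}$. Then $T(s,t,i/j^2)\le t-1/j$, which shows that $\widehat\partial T(x)=\emptyset$.

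On the open set $\{(s',t',w'):0<t'<|s'|\}$, however, $T(s',t',w')=t'$. For every projection $\omega\ne(0,0,w)$, the point $x^\omega_\alpha$ lies in this set when $\alpha>0$ is small. There $\widehat\partial T(x^\omega_\alpha)=\{(0,1,0)\}$.

The remaining counterexamples have a Euclidean disc as dynamics and rest on one computation.

**Lemma 3.3.** *Let $Z$ be a normed space, let $P_j\subset\mathbb R$ be nonempty closed sets, and let $w_j\in Z\setminus\{0\}$ tend to $0$. In $X=\mathbb R^2\times Z$, put*
$$F=\{(a,b,0):a^2+b^2\le1\},\qquad\Omega=(\mathbb R\times\{0\}\times\{0\})\cup\bigcup_{j\ge1}(P_j\times\{0\}\times\{w_j\}).$$
*Then* (H) *holds. If $x=(s,t,0)$ with $t>0$, then $\Pi(x)=\{(s,0,0)\}$, and $\widehat\partial T(x)$ consists of the vectors $(0,1,z^*)$, $z^*\in Z^*$, such that*
$$\liminf_{j\to\infty}\frac1{\|w_j\|}\Big(\frac{d(s;P_j)^2}{2t}-\langle z^*,w_j\rangle\Big)\ge0. \tag{3.7}$$

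*Proof.* The set $\Omega$ is closed because $w_j\to0$, and the formula for $\Pi(x)$ is immediate. Since $T(s',t',0)=|t'|$, every subgradient at $x$ has the form $(0,1,z^*)$. For $w\ne0$,
$$T(s',t',w)=\min\big\{\sqrt{t'^2+d(s';P_j)^2}:w_j=w\big\},$$
where the minimum is over a finite set and $\min\emptyset=\infty$. In particular, $T(s,t,w_j)-t\le d(s;P_j)^2/(2t)$, so (3.7) is necessary.

Suppose that $(0,1,z^*)\notin\widehat\partial T(x)$. Then there are $\eta>0$, $j_n\to\infty$ and $(s_n,t_n)\to(s,t)$ such that, with $e_n:=d(s_n;P_{j_n})$,
$$\sqrt{t_n^2+e_n^2}-t_n-\langle z^*,w_{j_n}\rangle<-\eta\big(|s_n-s|+\|w_{j_n}\|\big).$$
This forces $e_n^2=O(\|w_{j_n}\|)$. Therefore
$$\sqrt{t_n^2+e_n^2}-t_n=\frac{e_n^2}{2t}+o(\|w_{j_n}\|).$$
Put $d_n:=d(s;P_{j_n})$. Since $|d_n-e_n|\le|s_n-s|$, we have $d_n+e_n\to0$ and $|d_n^2-e_n^2|\le(d_n+e_n)|s_n-s|$. It follows that, for large $n$,
$$\frac{d_n^2}{2t}-\langle z^*,w_{j_n}\rangle\le-\frac\eta2\|w_{j_n}\|.$$
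Thus (3.7) fails. □

In this setting, Theorem 3.2 is closely related to a lemma of Cassels [4]: multiplying the radii of a sequence of shrinking intervals by a constant changes their upper limit only by a null set. This suggests the next example.

**Example 3.2.** In Lemma 3.3, take $Z=\mathbb R$, $P_j=j^{-1}\mathbb Z$ and $w_j=j^{-4}$. Put $\kappa(s):=\liminf_{j\to\infty}j\,d(js;\mathbb Z)$, which is at most $1$ by Dirichlet's theorem. Then
$$\widehat\partial T(s,t,0)=\Big\{(0,1,\lambda):\lambda\le\frac{\kappa(s)^2}{2t}\Big\},\qquad t>0. \tag{3.8}$$

(i) *The exceptional set can have full Hausdorff dimension in the leaf.* If $\kappa(s)>0$, then (3.8) shows that (3.4) fails at $(s,t,0)$ for all $t>0$ and all $\alpha\in(0,1)$. Such $s$ are the badly approximable numbers, which form a set of Hausdorff dimension $1$ by Jarník's theorem [6]. Hence, for $L=\mathbb R^2\times\{0\}$ and $S=X^*$, the set $E$ must have dimension $2=k$.

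(ii) *The value $\alpha=0$ cannot be included.* By the Borel–Cantelli lemma, almost every $s$ satisfies $d(s;P_j)\ge j^{-3}$ for all large $j$. For such $s$ we have $w_j=o(d(s;P_j))$, and consequently
$$(0,1,\lambda)\in\Sigma\cap\widehat N((s,0,0);\Omega)\qquad\text{for every }\lambda\in\mathbb R.$$
By (3.8), these vectors are not subgradients at $(s,t,0)$ when $\lambda$ is large. So the case $\alpha=0$ of [13, Theorem 3.6] fails for this dynamics at almost every point of the half-leaf $\{t>0\}$.

Our last result shows that the assumption on the dual in Theorem 3.2(ii) is exact for separable Banach spaces.

**Theorem 3.4.** *For a separable Banach space $X$, the following are equivalent.*

(i) *$X^*$ is separable.*

(ii) *For all $F,\Omega$ satisfying* (H) *and every leaf $L$, formula* (3.4) *holds for almost every $x\in L\cap D$ and all $\alpha\in(0,1]$.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). Suppose that $X^*$ is not separable. Up to isomorphism, $X=\mathbb R^2\times Z$, where $Z$ is a separable Banach space with nonseparable dual.

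We use a theorem of Stegall [15, Theorem 1]. For such a space $Z$, there are nonempty weak* compact subsets $\Delta_\xi$ of the unit sphere of $Z^*$ and vectors $e_\xi\in Z$ with $\|e_\xi\|<2$, indexed by the finite words $\xi$ in $\{0,1\}$, such that each $\Delta_\xi$ is the disjoint union of $\Delta_{\xi0}$ and $\Delta_{\xi1}$, and
$$\sum_\xi\ \sup_{z^*\in\Delta_\emptyset}\big|\langle z^*,e_\xi\rangle-\mathbf 1_{\Delta_\xi}(z^*)\big|<\frac12. \tag{3.9}$$
In particular, $1/2<\|e_\xi\|<2$.

For a word $\xi=\xi_1\dots\xi_n$, put
$$P_\xi:=\Big\{\sum_{i=1}^n\xi_i2^{-i}-2^{-n}\Big\},\qquad w_\xi:=4^{-n}e_\xi.$$
Enumerate the words by increasing length, and let $F$ and $\Omega$ be as in Lemma 3.3.

Fix $s\in[0,1]$ and a binary expansion of $s$. Let $\xi(n)$ be the word formed by its first $n$ digits. Then $2^nd(s;P_{\xi(n)})\in[1,2]$, so
$$c(s):=\liminf_{n\to\infty}4^nd(s;P_{\xi(n)})^2\in[1,4].$$
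By compactness, there is $z^*_s\in\bigcap_n\Delta_{\xi(n)}$. By (3.9), $\langle z_s^*,e_\xi\rangle$ tends to $1$ along the words $\xi(n)$, and to $0$ along the remaining words. Condition (3.7) now shows that, for $t>0$ and $\lambda>0$,
$$(0,1,\lambda z^*_s)\in\widehat\partial T(s,t,0)\quad\Longleftrightarrow\quad\lambda\le\frac{c(s)}{2t}.$$
Hence $\widehat\partial T(s,t,0)\ne\widehat\partial T(s,\alpha t,0)$ whenever $0<\alpha<1$. Since the projection is unique, (3.4) fails at every point of $[0,1]\times(0,\infty)\times\{0\}$. This set has positive measure in the leaf $\mathbb R^2\times\{0\}$, so (ii) is false. □

## REFERENCES

[1] S. Bianchini, M. Gloyer, On the Euler–Lagrange equation for a variational problem: the general case II, Math. Z. 265 (2010), 889-923.

[2] P. Cannarsa, H. Frankowska, T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, SIAM J. Control Optim. 53 (2015), 3642-3672.

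[3] L. Caravenna, A proof of Sudakov theorem with strictly convex norms, Math. Z. 268 (2011), 371-407.

[4] J.W.S. Cassels, Some metrical theorems in Diophantine approximation. I, Proc. Cambridge Philos. Soc. 46 (1950), 209-218.

[5] G. Colombo, P.R. Wolenski, Variational analysis for a class of minimal time functions in Hilbert spaces, J. Convex Anal. 11 (2004), 335-361.

[6] V. Jarník, Zur metrischen Theorie der diophantischen Approximationen, Prace Mat.-Fiz. 36 (1928-1929), 91-106.

[7] Y. Jiang, Y. He, Subdifferentials of a minimum time function in normed spaces, J. Math. Anal. Appl. 358 (2009), 410-418.

[8] B.S. Mordukhovich, N.M. Nam, Subgradients of distance functions with applications to Lipschitzian stability, Math. Program. 104 (2005), 635-668.

[9] B.S. Mordukhovich, N.M. Nam, Subgradients of minimal time functions under minimal requirements, J. Convex Anal. 18 (2011), 915-947.

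[10] N.M. Nam, D.V. Cuong, Generalized differentiation and characterizations for differentiability of infimal convolutions, Set-Valued Var. Anal. 23 (2015), 333-353; arXiv:1404.0787.

[11] N.M. Nam, D.V. Cuong, Subgradients of minimal time functions without calmness, J. Convex Anal. 26 (2019), 189-200; arXiv:1705.07555.

[12] N.M. Nam, C. Zălinescu, Variational analysis of directional minimal time functions and applications to location problems, Set-Valued Var. Anal. 21 (2013), 405-430.

[13] L.V. Nguyen, X. Qin, On variational analysis for general distance functions, J. Appl. Numer. Optim. 2 (2020), 199-211.

[14] F. Santambrogio, Absolute continuity and summability of transport densities: simpler proofs and new estimates, Calc. Var. Partial Differential Equations 36 (2009), 343-354.

[15] C. Stegall, The Radon–Nikodým property in conjugate Banach spaces, Trans. Amer. Math. Soc. 206 (1975), 213-223.

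[16] S. Sun, Y. He, Exact characterization for subdifferentials of a special optimal value function, Optim. Lett. 12 (2018), 519-534.
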